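# How Many Segments Does a Constrained Decomposition of an Integer Matrix Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multileaf collimator delivers an $M\times N$ intensity matrix with entries at most $H$ as a weighted sum of binary matrices called segments. Engelbeen and Fiorini (*Networks, 2010*) minimize the sum of the weights, or beam-on time, in time $O(MN+KM)$ under the interleaf distance constraint and $O(MN\log M+KM)$ under the interleaf motion constraint. Here $K$ is the number of segments output. We study how small $K$ can be made in the worst case.

Under the distance constraint with bound $c$, we determine the answer up to an absolute constant factor, for all $M,N,H,c$ and every tolerance on the beam-on time. For optimal beam-on time and $1\le c\le N/2$, it is $\Theta(N\min\{M,c\log(1+H/c)\})$. Our algorithm attains the bound, and its worst-case running time is optimal among algorithms that list their segments explicitly.

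Under the motion constraint, $\Theta(N\min\{M,H\})$ segments are needed when $N\ge3$. Allowing $\rho\le N/3$ times the optimal beam-on time reduces this to $N\min\{M,\log(1+H)\}+N\min\{M,H\}/\rho$, up to a factor $O(\log 2\rho)$. For fixed $N$ and arbitrarily many rows, the dependence on $H$ drops from linear to logarithmic exactly at $\rho=\lceil N/2\rceil$. We also treat the two constraints together.

**Keywords:** Decomposition of integer matrices, multileaf collimator, number of segments, lower bounds.

## 1 Introduction

In step-and-shoot radiation therapy, the beam passes through a multileaf collimator, which has one pair of movable leaves for each row of the field. The prescribed exposures form a matrix $I=(i_{mj})$ of size $M\times N$ with entries in $\{0,\dots,H\}$. Its cells are called *bixels*. A treatment is a sequence of leaf settings. Its duration depends on how long the beam is on, and also on how often the beam is stopped to move the leaves.

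A *segment* is a choice of leaf positions $1\le\ell_m\le r_m\le N+1$ for each row $m$. It *opens* the bixels $(m,j)$ with $j\in[\ell_m,r_m)$, and we also regard it as the binary matrix of these bixels. Row $m$ is *closed* if $\ell_m=r_m$. A *decomposition* of $I$ is an expression
$$I=\alpha_1S_1+\dots+\alpha_KS_K$$
with segments $S_k$ and positive integer coefficients $\alpha_k$. Its *beam-on time* is $\sum_k\alpha_k$. We write $OPT(I)$ for the least beam-on time under the constraints in force.

The *interleaf distance constraint* requires $|\ell_m-\ell_{m'}|\le c$ and $|r_m-r_{m'}|\le c$ for all rows $m,m'$. The *interleaf motion constraint* requires $\ell_{m'}\le r_m$ whenever $|m-m'|=1$. Both apply to closed rows too.

We assume $M,H\ge1$ and $1\le c\le N-1$ throughout. Taking $c=N-1$ amounts to dropping the distance constraint. Indeed, closed pairs in position $1$ or $N+1$ can be moved to position $2$ or $N$, respectively, and this preserves the motion constraint. Logarithms are in base 2, arithmetic operations have unit cost, and implied constants are absolute unless stated otherwise.

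Baatar, Hamacher, Ehrgott and Woeginger [1] and Kalinowski [6] showed how to minimize the beam-on time under the motion constraint. Engelbeen and Fiorini [4] treated both constraints by means of potentials in a network. Their running times are $O(MN+KM)$ for the distance constraint, and $O(MN\log M+KM)$ when the motion constraint is present. They bound $K$ by $2MN$, so the term $KM$ may dominate. A matrix usually has many optimal decompositions, and one may hope to reduce this term by choosing among them.

Without constraints, and with no limit on the beam-on time, the question is well understood. The binary expansion of Luan, Saia and Young [8] uses $O(N\log(1+H))$ segments. Biedl *et al.* [2, Lemma 4] give a matching example with $H$ rows. We know of no corresponding results for optimal or nearly optimal decompositions under the interleaf constraints.

For $\rho\ge1$, let $K_{\rm D}(\rho)$ be the least $K$ with the following property: under the distance constraint, every $M\times N$ matrix $I$ with entries in $\{0,\dots,H\}$ has a decomposition with at most $K$ segments and beam-on time at most $\rho\,OPT(I)$. Define $K_{\rm DM}(\rho)$ in the same way with both constraints in force. The benchmark for these numbers is
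$$U:=N\min\{M,\log(1+H)\}.$$

Our first result determines $K_{\rm D}$. For $\varepsilon\ge0$, with $1/0=\infty$, put
$$s:=\min\{c,N-c\},\qquad h:=\min\{(1-c/N)H,\ 1/\varepsilon\}.\tag{1}$$
We prove in Theorem 3.2 that
$$K_{\rm D}(1+\varepsilon)=\Theta\Big(N\min\big\{M,\ \log(1+H)+s\log(1+h/s)\big\}\Big).\tag{2}$$
Thus the distance constraint can force far more than $U$ segments, but any fixed positive tolerance brings the number back to $O(U)$.

The motion constraint behaves differently. We prove in Theorem 3.4 that
$$K_{\rm DM}(\rho)=O\Big(U+\frac N\rho\min\{M,H\}\Big)\qquad\text{for }\rho\ge1,\tag{3}$$
$$K_{\rm DM}(\rho)=\Omega\Big(U+\frac N\rho\min\Big\{\frac M{\log2\rho},H\Big\}\Big)\qquad\text{for }1\le\rho\le\frac{c+1}3,\tag{4}$$
$$K_{\rm DM}(\rho)=\Theta(U)\qquad\text{for }\rho\ge c+3.\tag{5}$$
In their common range, (3) and (4) match if $\rho$ is bounded or if $H\le M/\log2\rho$. Otherwise they differ by a factor $O(\log 2\rho)$, and we do not close this gap.

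For $M=N=H=n$, the worst-case numbers of segments have the following orders.

| Constraint | Optimal beam-on time | Any fixed $\rho>1$ |
|---|---|---|
| none | $n\log n$ | $n\log n$ |
| distance, $c$ fixed | $n\log n$ | $n\log n$ |
| distance, $c=\lfloor\sqrt n\rfloor$ | $n^{3/2}\log n$ | $n\log n$ |
| distance, $c=\lfloor n/2\rfloor$ | $n^2$ | $n\log n$ |
| motion only | $n^2$ | $n^2$ |

Writing down $K$ segments explicitly, as in [4], takes time $\Omega(KM)$. With this output format, our algorithm for the distance constraint is worst-case optimal. For fixed $c\ge2$ and $M=N=H=n$, it lowers the worst-case time of [4] from $\Theta(n^3)$ to $\Theta(n^2\log n)$. With the motion constraint, the algorithm of [4] is already worst-case optimal whenever $c\ge2$ and $H\ge\log M$. The bounds on the number of segments hold for any output format.

We now collect four tools. The first restates the model of [1] and [4, Propositions 2.2 and 2.4] in cumulative variables. A *schedule of length $T$* for $I$ is a pair of integer $M\times N$ matrices $x,y$ with $x-y=I$, $0\le y\le x\le T$, and
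$$z_{mj}\le z_{m,j+1},\qquad z_{mj}\le z_{m',j+c}\qquad\text{for }z\in\{x,y\},\tag{6}$$
for all indices in range. Under the motion constraint we also require
$$y_{mj}\le x_{m'j}\qquad\text{whenever }|m-m'|=1.\tag{7}$$
The *sweep* of the schedule is the sequence of segments $S(1),\dots,S(T)$ with leaf positions
$$\ell_m(t):=1+|\{j:x_{mj}<t\}|,\qquad r_m(t):=1+|\{j:y_{mj}<t\}|.$$
The standard decomposition algorithm of [1, 4] outputs a sweep, with equal segments merged.

**Lemma 1.1.** *The least length of a schedule for $I$ is $OPT(I)$. The sweep of a schedule of length $T$ is a decomposition of $I$ satisfying the constraints. It has at most $\min\{T,2MN+1\}$ distinct segments.*

*Proof.* Given a decomposition, let $x_{mj}$ and $y_{mj}$ be the total coefficients of the segments with $\ell_m\le j$ and with $r_m\le j$, respectively. The constraints on the segments imply (6) and, where required, (7). So we obtain a schedule whose length is the beam-on time.

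Conversely, in a sweep we have $\ell_m(t)\le j$ if and only if $t\le x_{mj}$, and $r_m(t)\le j$ if and only if $t\le y_{mj}$. Bixel $(m,j)$ is therefore open exactly when $y_{mj}<t\le x_{mj}$. The same equivalences turn (6) into the distance constraint and (7) into the motion constraint. Each of the $2M$ leaves moves at most $N$ times. □

For $b>0$ and $\tau\ge0$, let
$$\phi(b,\tau):=b\log(1+\tau/b).$$
This function is nondecreasing in each variable. It is concave and positively homogeneous, so $\phi(b,\tau)+\phi(b',\tau')\le\phi(b+b',\tau+\tau')$. We have $\phi(b,\tau)\le\tau/\ln2$ always, and $\phi(b,\tau)\ge\tau$ when $\tau\le b$.

The second tool adapts the greedy rule of Jones and Carlsson [5] for refining all partitions of an integer into a given number of parts. We use powers of two to speed it up.

**Lemma 1.2.** *Suppose that each row of a matrix is given as a weighted sum of at most $b$ leaf pairs $[\ell,r)$, possibly closed, with positive integer weights of total $\tau$. In time $O(M\phi(b,\tau))$ one can find a decomposition with beam-on time $\tau$ and at most $3\phi(b,\tau)$ segments, using in each row only the given pairs.*

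*Proof.* Let $\tau'$ be the remaining total weight, which is the same in every row. While $\tau'>0$, let $\alpha$ be the largest power of two not exceeding $\max\{1,\tau'/b\}$. Every row has a pair of remaining weight at least $\alpha$. Choose one in each row, subtract $\alpha$ from its weight, and output the resulting segment with coefficient $\alpha$.

If $\tau\le b$, there are at most $\tau\le\phi(b,\tau)$ rounds. Otherwise each value $\alpha\ge2$ occurs at most $b$ times, and $\alpha=1$ occurs fewer than $2b$ times. This gives at most $b(2+\log(\tau/b))\le3\phi(b,\tau)$ rounds. For each value of $\alpha$, one pass through each row's list suffices. The lists have length at most $\min\{b,\tau\}$, which gives the time bound. □

Group the columns into *strips* $\{1,2\},\{3,4\},\dots$, the last of which may be a single column. For a matrix $R$, let $\sigma(R)$ be the sum over the strips of the largest entry in the strip.

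**Lemma 1.3.** *A matrix $R$ with entries in $\{0,\dots,H\}$ has a decomposition satisfying both constraints, with beam-on time $\sigma(R)$ and $O(N\log(1+H))$ segments. It can be found in time $O(MN\log(1+H))$.*

*Proof.* Consider a strip $\{j,j+1\}$ with largest entry $\tau$, treating a missing column as zero. Write a row $(e,e')$ of the strip using

- $[j,j+2)$ with weight $\min\{e,e'\}$,
- one of $[j,j+1)$ and $[j+1,j+2)$ with weight $|e-e'|$,
- $[j+1,j+1)$ with weight $\tau-\max\{e,e'\}$.

Omit pairs of weight zero. All these pairs have $\ell\in\{j,j+1\}$ and $r\in\{j+1,j+2\}$, so every combination of them satisfies both constraints. Apply Lemma 1.2 with $b=3$ to each strip. □

The last tool is a dyadic form of the counting argument in [2, Lemma 4]. The *weight* of a family of segments in a decomposition is the sum of their coefficients.

**Lemma 1.4.** *Let $\mathcal C$ be a family of segments in a decomposition, and let $\beta,v>0$. Suppose that, for $k=0,\dots,L-1$, the members of $\mathcal C$ with coefficient at most $2^kv$ have weight at least $\beta2^kv$. Then $|\mathcal C|\ge\beta L/2$.*

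*Proof.* Divide the $k$-th inequality by $2^kv$ and sum over $k$. The total is at least $\beta L$. A segment with coefficient $\alpha$ contributes $\sum_{k:\,2^kv\ge\alpha}\alpha/(2^kv)\le2$. □

For example, let $L=\min\{M,1+\lfloor\log H\rfloor\}$. For $0\le k<L$, put $2^k$ in the odd columns of row $k+1$, and put zeros elsewhere. A segment of a decomposition opens at most one bixel per row. So Lemma 1.4 applies with $v=1$ and $\beta=\lceil N/2\rceil$, and we get
$$K_{\rm D}(\rho)=\Omega(U)\quad\text{and}\quad K_{\rm DM}(\rho)=\Omega(U)\qquad\text{for all }\rho\ge1.\tag{8}$$

Section 2 constructs matrices for which the constraints force many more segments than (8). Section 3 gives the algorithms and completes the proofs of the theorems.

## 2 Lower Bounds for the Constrained Problems

### 2.1 The Interleaf Distance Constraint

In the example above, different rows may share the same segments with small coefficients. We use the distance constraint to prevent such sharing.

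Two rows, the *rear* and the *front*, advance together at nearly the largest permitted distance. Each *test row* follows the rear row for a while, crosses the gap in many short steps, and then follows the front row. The short steps need small coefficients. We show that in any nearly optimal decomposition, the position of the rear row essentially tells which test rows a segment can serve during their crossing. Rows that cross at different times therefore need different segments.

**Proposition 2.1.** *Let $\varepsilon\ge0$, and let $s,h$ be as in (1). If positive integers $P,L$ satisfy*
$$4P\le s,\qquad 8P\,2^L\le h,\qquad PL+2\le M,$$
*then $K_{\rm D}(1+\varepsilon)\ge NPL/384$.*

*Proof.* Put
$$w:=\lfloor c/2\rfloor,\qquad b:=\lfloor c/4\rfloor,\qquad g:=\lfloor s/(4P)\rfloor,\qquad u:=Pg,$$
$$\tau:=gH,\qquad T:=P\tau=uH,\qquad v:=\lfloor\tau/(b2^{L-1})\rfloor.$$
Since $c\ge s\ge4$, we have $b\ge c/8$, $g\le u\le b$ and $u+b\le w$. Also $s/c\ge1-c/N$, so
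$$\tau\ge\frac{sH}{8P}\ge\frac{ch}{8P}\ge c\,2^L.$$
Hence $v\ge1$ and $bv\ge\tau/2^L\ge8T/h$. It follows that
$$8\varepsilon T\le b\,2^kv\le\tau\quad\text{and}\quad2^kv\le H\qquad(0\le k<L).\tag{9}$$

*The matrix.* Call column $2j-1$ *site $j$*. We define a block $B$ as a sum of $T$ segments, each of which opens exactly one site in every row. Let $f(t):=\lceil t/H\rceil\in\{1,\dots,u\}$ for $t=1,\dots,T$. In segment $t$, the rear row opens site $f(t)$ and the front row opens site $f(t)+w$.

There is a test row $(p,k)$ for each $1\le p\le P$ and $0\le k<L$. With $t':=t-(p-1)\tau$, it opens site
$$\begin{cases}f(t)&\text{if }t'\le0,\\ u+\lceil t'/(2^kv)\rceil&\text{if }0<t'\le b\,2^kv,\\ f(t)+w&\text{otherwise.}\end{cases}$$
All remaining rows copy the rear row.

Call $u+1,\dots,u+b$ the *middle sites*. Test row $(p,k)$ has entry $2^kv$ at each of them. The three cases above use disjoint sets of sites, so by (9) the entries of $B$ are at most $H$. All sites opened by segment $t$ lie between $f(t)$ and $f(t)+w$, so the segment satisfies the distance constraint.

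The block occupies $2(u+w)-1<c+s\le\min\{N,2c\}$ columns. Let $I$ consist of
$$G:=\max\{1,\lfloor N/(3c)\rfloor\}\ge N/(6c)$$
copies of $B$, shifted by $0,3c,6c,\dots$ columns, with zeros elsewhere.

*Isolating one copy.* No row of $I$ has two adjacent nonzero entries. So a segment in a decomposition of $I$ opens at most one bixel per row. By the distance constraint, it meets at most one copy, and the sites it opens differ by at most $w$.

Every row of $B$ has sum $T$, so the segments meeting a given copy have weight $T+E$ for some $E\ge0$. In particular, $OPT(I)=GT$. Take a decomposition with beam-on time at most $(1+\varepsilon)GT$. At least $G/2$ copies have $E\le2\varepsilon T$. Fix such a copy, and consider only the segments meeting it. For each row, the segments in which that row is closed have weight exactly $E$.

*Separating the crossings.* Let $\mathcal C_p$ consist of the segments whose rear row opens a site in $\{(p-1)g+1,\dots,pg\}$. The families $\mathcal C_1,\dots,\mathcal C_P$ are disjoint.

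Fix a test row $(p,k)$, and let $\mathcal X$ consist of the segments in which it opens a middle site. This family has weight $b\,2^kv$, and its coefficients are at most $2^kv$. Call a member of $\mathcal X\setminus\mathcal C_p$ *early* if its rear row opens a site at most $(p-1)g$, and *late* otherwise.

Consider the segments whose front row is closed or opens a site at most $w+(p-1)g$. They have weight $(p-1)\tau+E$. By the distance constraint, they include all early segments. They also include all segments in which the test row opens a site at most $(p-1)g$. The latter have weight $(p-1)\tau$ and lie outside $\mathcal X$. So the early segments have weight at most $E$.

Next consider the segments whose rear row is closed or opens a site greater than $pg$. They have weight $T-p\tau+E$ and include all late segments. By the distance constraint, they also include all segments in which the test row opens a site greater than $w+pg$. The latter lie outside $\mathcal X$, and have weight $T-p\tau$ because $b\,2^kv\le\tau$. So the late segments have weight at most $E$.

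By (9), the weight of $\mathcal X\cap\mathcal C_p$ is therefore at least
$$b\,2^kv-4\varepsilon T\ge\tfrac12\,b\,2^kv.$$
This holds for every $k$, so Lemma 1.4 gives $|\mathcal C_p|\ge bL/4$. Summing over $p$ and over the chosen copies, we obtain
$$K\ge\frac G2\cdot P\cdot\frac{bL}4\ge\frac{NPL}{384}.\qquad\square$$

**Corollary 2.2.** *For all $\varepsilon\ge0$, we have $K_{\rm D}(1+\varepsilon)=\Omega\big(N\min\{M,\log(1+H)+\phi(s,h)\}\big)$.*

*Proof.* By (8), it suffices to prove the bound $\Omega(N\min\{M,\phi(s,h)\})$. If $s<4$, $h<16$ or $M<3$, this quantity is $O(U)$ and we are done. Otherwise, apply Proposition 2.1 with
$$P:=\min\Big\{\Big\lfloor\frac s4\Big\rfloor,\Big\lfloor\frac h{16}\Big\rfloor,M-2\Big\},\qquad L:=\min\Big\{\Big\lfloor\log\frac h{8P}\Big\rfloor,\Big\lfloor\frac{M-2}P\Big\rfloor\Big\}.$$
If $L=\lfloor(M-2)/P\rfloor$, which includes the case $P=M-2$, then $PL\ge(M-2)/2\ge M/6$. If $P=\lfloor h/16\rfloor$, then $PL\ge h/32=\Omega(\phi(s,h))$.

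In the remaining case, $P=\lfloor s/4\rfloor\ge s/8$ and $L=\lfloor\log(h/(8P))\rfloor$. Then $h/s<2^{L+2}$, so $\log(1+h/s)\le4L$ and $PL\ge\phi(s,h)/32$. □

### 2.2 The Interleaf Motion Constraint

**Observation 2.3.** *Under the motion constraint, the columns in which a segment opens a bixel are consecutive.*

*Proof.* The closed real intervals $[\ell_m,r_m]$ of adjacent rows intersect, so the union of all these intervals is an interval. Column $j$ contains an open bixel if and only if $j+\frac12$ belongs to this union. □

Consider the matrix
$$\begin{pmatrix}4&1&0\\0&1&0\\0&1&0\\0&1&4\end{pmatrix}.$$
Its optimal beam-on time is 4. Each segment of an optimal decomposition opens both entries equal to 4. It must then open a bixel in the middle column, so its coefficient is 1.

To make this obstruction survive a large factor $\rho$, we use a chain of more than $\rho$ large entries. A column of ones between every two of them would take too many rows. Instead, the entries of the separating columns vary like the marks on a ruler, so that the more large entries a segment opens, the smaller its coefficient must be. Forcing many paths by means of thin arcs is familiar in flow decomposition; see for example [3].

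**Proposition 2.4.** *Let $a\ge2$ be an integer with $2a-2\le c$. Put*
$$L:=\lceil\log a\rceil,\qquad G:=\Big\lfloor\frac{N+1}{2a}\Big\rfloor,\qquad\tau:=\min\{H,\lceil M/L\rceil\}.$$
*Then for all $\rho\ge1$,*
$$K_{\rm DM}(\rho)\ge\frac{G\tau(a-\rho)}{2^L-1}.$$

*Proof.* For $1\le k<a$, let $2^{\nu(k)}$ be the largest power of two dividing $k$, and put $\kappa_k:=2^{L-1-\nu(k)}$. For $0\le\nu<L$, exactly $2^{L-1-\nu}$ integers $k\in\{1,\dots,2^L-1\}$ have $\nu(k)=\nu$. Hence $\sum_{k<a}1/\kappa_k\le L$, and
$$1+\sum_{k<a}\Big\lfloor\frac{\tau-1}{\kappa_k}\Big\rfloor\le1+(\tau-1)L\le M.$$
We can therefore choose rows $1=m_1\le\dots\le m_a=M$ with $m_{k+1}-m_k\ge\lfloor(\tau-1)/\kappa_k\rfloor$.

For $t=0,\dots,\tau-1$, define a nondecreasing map $f_t$ from the columns $1,\dots,2a-1$ to the rows by
$$f_t(2k-1):=m_k,\qquad f_t(2k):=m_k+\lfloor t/\kappa_k\rfloor.$$
Let $S_t$ be the segment with
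$$\ell_m:=1+|\{j:f_t(j)<m\}|,\qquad r_m:=1+|\{j:f_t(j)\le m\}|.$$
It opens exactly the bixels $(f_t(j),j)$. Since $r_m=\ell_{m+1}$, it satisfies the motion constraint. Since $f_t(1)=1$ and $f_t(2a-1)=M$, we have $1\le\ell_m\le2a-1$ and $2\le r_m\le2a$. So it also satisfies the distance constraint.

Let $B:=\sum_tS_t$. Column $2k-1$ of $B$ has a single nonzero entry, equal to $\tau$. Call that bixel *heavy*. All entries in column $2k$ are at most $\min\{\tau,\kappa_k\}$.

Let $I$ consist of $G$ copies of $B$, separated by zero columns and padded with zeros. Note that $G\ge1$, since $2a\le c+2\le N+1$. Decomposing the copies one after another gives $OPT(I)\le G\tau$.

Consider a segment of a decomposition of $I$ that has coefficient $\alpha$ and opens $n$ heavy bixels. We claim that
$$\alpha(n-1)\le2^L-1.\tag{10}$$
This is clear if $n\le1$, so let $n\ge2$. By Observation 2.3, the segment lies in one copy. It opens a bixel in column $2k$ of that copy for at least $n-1$ consecutive values of $k$. One of these values is divisible by the largest power of two not exceeding $n-1$. For this $k$ we have $2^{\nu(k)+1}\ge n$, and so $\alpha\le\kappa_k\le2^L/n$. This proves (10).

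Summed over all segments, $\alpha n$ gives the total intensity $Ga\tau$ of the heavy bixels. If the beam-on time is at most $\rho G\tau$, summing (10) yields $K(2^L-1)\ge G\tau(a-\rho)$. □

With $a=2$ and $\rho=1$, we find that for every $c\ge2$ some matrix needs $\lfloor(N+1)/4\rfloor\min\{M,H\}$ segments in each of its optimal decompositions. So the estimate $K\le2MN$ of [4] has the right order even for entries bounded by $M$.

**Corollary 2.5.** *The bound (4) holds for $1\le\rho\le(c+1)/3$.*

*Proof.* Take $a:=\lceil3\rho/2\rceil$. Then $2\le a\le\lfloor c/2\rfloor+1$ and $a\le5\rho/2$. Moreover, $a-\rho\ge a/3$ and $2^L-1<2a$. So Proposition 2.4 gives at least $G\tau/6$ segments, where $G\ge N/(4a)\ge N/(10\rho)$ and $L\le3\log2\rho$. Combine this with (8). □

## 3 Algorithms with Few Segments

### 3.1 The Interleaf Distance Constraint

No choice of optimal schedule makes the sweep attain (2) in general. To see this, let $c\ge2$, $n=\lceil N/2\rceil$ and $\tau=\min\{M,H\}$. For $m\le\tau$, put the entries $m,\tau,\dots,\tau,\tau-m$ at the $n$ sites of row $m$, and zeros elsewhere. Any other rows copy the first.

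Opening site $1+\lceil(t-m)/\tau\rceil$ of row $m$ at time $t$ gives a feasible sweep of length $(n-1)\tau$. It is the only optimal sweep, since each row has sum $(n-1)\tau$ and can open only one bixel at a time. All its segments are distinct. Together with Lemmas 1.1 and 1.3, this shows that the algorithm of [4] outputs $\Theta(N\min\{M,H\})$ segments in the worst case.

We therefore cut a sweep into phases within which the rows can be rearranged independently.

**Proposition 3.1.** *Under the distance constraint alone, let $T':=\min\{OPT(I),(N-c)H\}$ and $Q:=N\log(1+H)+\phi(sN,T')$. An optimal decomposition with $O(Q)$ segments can be found in time $O(MQ)$.*

*Proof.* Following [4, Algorithm 2], compute for $j=1,\dots,N$
$$y_{mj}:=\max\Big\{0,\ y_{m,j-1},\ x_{m,j-1}-i_{mj},\ \max_{m'}y_{m',j-c},\ \max_{m'}x_{m',j-c}-i_{mj}\Big\}$$
and $x_{mj}:=y_{mj}+i_{mj}$. Terms with a nonpositive column index are omitted. The inner maxima do not depend on $m$, so this takes time $O(MN)$.

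The pair $(x,y)$ satisfies (6). By induction on $j$, it is entrywise at most every other schedule, and $x_{mj}\le jH$. So it is a schedule of length $T:=\max_mx_{mN}=OPT(I)\le NH$.

In its sweep, let
$$p(t):=\min\{N+1-c,\ \min_m\ell_m(t)\},\qquad q(t):=\min\{N+1-c,\ \min_mr_m(t)\}.$$
Both functions are nondecreasing. At time $t$, all left leaves lie in $[p(t),p(t)+c]$ and all right leaves lie in $[q(t),q(t)+c]$. If $t>(N-c)H$, then $t>x_{m,N-c}$ for every $m$, and so $p(t)=q(t)=N+1-c$.

Split $\{1,\dots,T'\}$ into maximal intervals on which $(p,q)$ is constant, and call them *phases*. There are at most $2(N-c)+1$ of them. Add $\{T'+1,\dots,T\}$ as a last phase if it is nonempty. The pair $(p,q)$ is constant there too.

Within a phase, each row uses at most $2c+1$ leaf pairs, since each leaf moves at most $c$ times. Any choice of one such pair from each row satisfies the distance constraint. We may thus apply Lemma 1.2 to each phase with $b=2c+1$. This preserves the matrix and the beam-on time.

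We have $(2c+1)(2(N-c)+1)\le9c(N-c)\le9sN$. By the properties of $\phi$, the number of segments is at most
$$3\phi(9sN,T')+3\phi(2N,NH)=O(Q).$$

The phase boundaries are among $T'$ and the numbers $\max_mx_{mj}$ and $\max_my_{mj}$. The leaves of row $m$ move just after the times $x_{mj}$ and $y_{mj}$. These sequences are sorted in $j$, so merging them produces all inputs to Lemma 1.2 in time $O(N)$ per row. □

To exploit a tolerance on the beam-on time, we first round the schedule. We then deliver the rounding error strip by strip.

**Theorem 3.2.** *Let $1\le c\le N-1$ and $\varepsilon\ge0$, and let $s,h$ be as in (1). Then*
$$K_{\rm D}(1+\varepsilon)=\Theta\Big(N\min\big\{M,\ \log(1+H)+s\log(1+h/s)\big\}\Big).$$
*Under the distance constraint, a decomposition with beam-on time at most $(1+\varepsilon)OPT(I)$ and $O(K_{\rm D}(1+\varepsilon))$ segments can be found in time $O(MK_{\rm D}(1+\varepsilon))$.*

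*Proof.* The lower bound is Corollary 2.2. If the minimum is attained by $M$, output an optimal sweep. It has $O(MN)$ segments and takes time $O(M^2N)$.

Otherwise, compute a schedule $(x,y)$ of length $T=OPT(I)$, and put $\gamma:=1+\lfloor\varepsilon T/(2N)\rfloor$. Define entrywise
$$x':=\lfloor x/\gamma\rfloor,\qquad y':=\min\{x',\lceil y/\gamma\rceil\},\qquad J:=x'-y'.$$
The inequalities (6) are preserved by nondecreasing maps and by entrywise minima. So $(x',y')$ is a schedule for $J$, and
$$OPT(J)\le T/\gamma\le2N/\varepsilon.$$

Since $\gamma J=\max\{0,\gamma\lfloor x/\gamma\rfloor-\gamma\lceil y/\gamma\rceil\}$, the entries of $R:=I-\gamma J$ lie between $0$ and $\min\{H,2(\gamma-1)\}$. Hence $\sigma(R)\le2N(\gamma-1)\le\varepsilon T$.

Decompose $J$ by Proposition 3.1 and multiply the coefficients by $\gamma$. Decompose $R$ by Lemma 1.3. The total beam-on time is at most $T+\varepsilon T$. For $J$, the number $T'$ of Proposition 3.1 is at most $2Nh$. So we use $O(N\log(1+H)+N\phi(s,h))$ segments, and the running time is $O(M)$ times this bound. □

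### 3.2 The Interleaf Motion Constraint

The rounding above lowers $x$ and raises $y$, so it can violate (7). We show that rounding is still possible without any loss of beam-on time, at the price of an error about $M$ times larger.

The proof uses a longest path formulation with lower and upper bounds on the entries. Kalinowski and Kiesel [7] solved the beam-on time problem with such bounds under the motion constraint. What we need here is that the rounding errors along a path can be charged to its arcs of positive length.

**Lemma 3.3.** *Suppose that both constraints are in force. For every positive integer $\gamma$, there is a nonnegative integer matrix $J$ with $OPT(J)\le OPT(I)/\gamma$ such that all entries of $I-\gamma J$ lie between $0$ and $(M+1)(\gamma-1)$.*

*Proof.* Let $T:=OPT(I)$ and $\beta:=\gamma-1$. Put
$$\lambda_{mj}:=\max\Big\{0,\Big\lfloor\frac{i_{mj}-M\beta}\gamma\Big\rfloor\Big\},\qquad\mu_{mj}:=\Big\lfloor\frac{i_{mj}}\gamma\Big\rfloor.$$
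Any $J$ with $\lambda\le J\le\mu$ satisfies the required bounds on $I-\gamma J$.

Form a network with nodes $X_{mj}$ and $Y_{mj}$, one for each variable of a schedule. Each inequality in (6) and (7) gives an arc of length $0$ from its smaller side to its larger side. Add an *up arc* from $Y_{mj}$ to $X_{mj}$ of length $\lambda_{mj}$, and a *down arc* from $X_{mj}$ to $Y_{mj}$ of length $-\mu_{mj}$. No arc decreases the column index.

We claim that every walk has length at most $T/\gamma$. This is clear for walks without an arc of positive length. For any other walk, delete the part before the first positive arc.

Suppose next that two down arcs in the same row occur with no positive arc between them. Their heads are $Y_{mj}$ and $Y_{mj'}$, in this order, with $j\le j'$. Replace the part of the walk between these heads by the path $Y_{mj},Y_{m,j+1},\dots,Y_{mj'}$ of length $0$. This removes at least one down arc.

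Neither operation decreases the length. We may therefore assume that the walk has $k$ positive arcs and at most $Mk$ down arcs.

Let $z(A)$ be the value at node $A$ of a schedule of length $T$ for $I$. For an arc from $A$ to $A'$ of length $d$, the definitions give
$$\gamma d\le z(A')-z(A)+\begin{cases}-M\beta&\text{for a positive arc,}\\ \beta&\text{for a down arc,}\\ 0&\text{for any other arc.}\end{cases}$$
Summing along the walk, $\gamma$ times its length is at most $T-kM\beta+Mk\beta=T$. This proves the claim.

For each node $A$, let $z'(A)$ be the greatest length of a walk ending at $A$, the empty walk included. By the claim, this is a well-defined integer between $0$ and $T/\gamma$. Every arc from $A$ to $A'$ of length $d$ satisfies $z'(A')\ge z'(A)+d$. So $z'$ is a schedule $(x',y')$ of length $\lfloor T/\gamma\rfloor$ for $J:=x'-y'$, and $\lambda\le J\le\mu$. □

**Theorem 3.4.** *Let $1\le c\le N-1$. The upper bound (3) holds for all $\rho\ge1$, the lower bound (4) holds for $1\le\rho\le(c+1)/3$, and $K_{\rm DM}(\rho)=\Theta(U)$ for $\rho\ge c+3$. In particular, $K_{\rm DM}(1)=\Theta(N\min\{M,H\})$ when $c\ge2$.*

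*Proof.* The lower bounds are Corollary 2.5 and (8). If $M\le\log(1+H)$, an optimal sweep has $O(U)$ segments. So we may assume that $U=N\log(1+H)$. Let $T:=OPT(I)$.

We first prove (3). If $T\ge NH/\rho$, then $\sigma(I)\le\rho T$ and Lemma 1.3 suffices. Otherwise, apply Lemma 3.3 with
$$\gamma:=1+\Big\lfloor\frac{(\rho-1)T}{(M+1)N}\Big\rfloor.$$
Take an optimal sweep of $J$ with its coefficients multiplied by $\gamma$, and decompose $I-\gamma J$ by Lemma 1.3. The beam-on time is at most $T+N(M+1)(\gamma-1)\le\rho T$.

The second part has $O(U)$ segments. The sweep has at most $\min\{T/\gamma,3MN\}$ segments, which is less than $NH/\rho$. If $\rho\le2$, then $3MN\le6MN/\rho$. If $\rho>2$, then $T/\gamma\le(M+1)N/(\rho-1)\le4MN/\rho$. This proves (3).

Now let $\rho\ge c+3$. In an optimal sweep $S(1),\dots,S(T)$ of $I$, put $p(t):=\min_m\ell_m(t)$ and $q(t):=\min_mr_m(t)$. If $p(t)+c<q(t)$, let $C(t)$ be the segment using the pair $[p(t)+c,q(t))$ in every row. Otherwise let $C(t):=0$. The nonzero $C(t)$ satisfy both constraints. At most $2N+1$ of them are distinct, since $p$ and $q$ are nondecreasing.

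By the distance constraint, $S(t)-C(t)$ is a binary matrix supported on the columns in
$$[p(t),p(t)+c)\ \cup\ [q(t),q(t)+c).$$
These columns meet at most $c+2$ strips. Since $\sigma$ is subadditive, $R:=I-\sum_tC(t)$ has $\sigma(R)\le(c+2)T$. The segments $C(t)$, together with Lemma 1.3 for $R$, give beam-on time at most $(c+3)T$ with $O(U)$ segments. □

Without the distance constraint, we can say exactly how much beam-on time must be given up to obtain a logarithmic dependence on $H$.

**Corollary 3.5.** *Fix $N\ge3$ and $\rho\ge1$. Impose only the motion constraint, and allow any number of rows. The worst-case number of segments needed for beam-on time at most $\rho\,OPT(I)$ is $\Theta(H)$ if $\rho<\lceil N/2\rceil$, and $\Theta(\log(1+H))$ if $\rho\ge\lceil N/2\rceil$. Here the implied constants depend on $N$ and $\rho$.*

*Proof.* Take $c=N-1$. By Lemma 1.3, $OPT(I)\le NH$, so $NH$ segments always suffice. If $\rho<\lceil N/2\rceil$, Proposition 2.4 with $a=\lceil N/2\rceil$ and $M=H\lceil\log a\rceil$ gives the lower bound $\Omega(H)$.

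No entry of $I$ exceeds $OPT(I)$, so $\sigma(I)\le\lceil N/2\rceil\,OPT(I)$. For $\rho\ge\lceil N/2\rceil$, the result therefore follows from Lemma 1.3 and (8). □
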